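# Greedy Rejection in Reward-Rich Domains via a Sliding Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Greedy Rejection searches an infinite-armed bandit by dropping each arm as soon as its average reward falls below a threshold. Goschin, Weinstein, Littman and Chastain used ballot theorems to show that it finds a good arm in $O(\frac{1}{\rho\epsilon^3}\log\frac{1}{\epsilon\rho\delta})$ expected pulls. We give a half-page proof that covers all reward distributions on $[0,1]$. The ballot theorems are replaced by the expectation of one inequality between two minima, adapted from an argument of Garsia. The only outside results used are the inequalities of Hoeffding and Jensen. We also show that the exponent $3$ cannot be lowered for general rewards, and that it can be lowered to $2$ for Bernoulli rewards.

**Keywords:** Infinite-armed bandits, Sample complexity, Random walks

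## 1. Introduction

Picture an impatient inspector with a bottomless bag of bent coins. She wants a coin that lands heads about 60% of the time or more. She takes one out, starts flipping, and throws it away the moment its fraction of heads drops below 55%. If a coin lasts long enough, she keeps it. Poor coins are very unlikely to last, but her rule is also hard on good coins, since a single tail on the first flip is fatal. How many good coins will she waste before one survives?

This procedure is the Iterative Greedy Rejection (**IGR**) algorithm of Goschin et al. [2012]. Their Theorem 5, whose proof they single out as a core contribution, bounds its sample complexity. The difficulty lies in the inspector's question. A good arm must pass a check after every pull, and the early checks fail so often that a union bound says nothing.

We give a simpler proof of that theorem. Track the arm's total reward in excess of the threshold, and take the minimum of this total over a window of time. When the window slides forward by one step, the minimum rises on average by the arm's margin over the threshold. But it can rise only if the arm survives, and then by at most one. So the probability of survival is at least the margin.

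Appendix A contains the whole proof. Sections 4 and 5 add two results on the tightness of the bound, and the proof does not depend on them.

## 2. Infinite-Armed Bandit Problem

An *arm* is a distribution of bounded rewards, scaled to lie in $[0,1]$. Pulls of an arm give independent samples from it. In the problem $\mathrm{IB}(D)$, new arms are drawn independently from an unknown distribution $D$. Given a target $r_0$, call an arm *good* if its mean is at least $r_0$, and *bad* if its mean is below $r_0-\epsilon$. A new arm is good with probability $\rho>0$, which the algorithm is not told.

An algorithm is *$(\epsilon,\delta,r_0)$-correct* if it stops almost surely and returns a bad arm with probability at most $\delta$. Its *sample complexity* $T$ is its total number of pulls. We take $0<\delta<1$ and, as in the original theorem, $0<\epsilon<r_0\le 1$. (When $r_0\le\epsilon$, no arm is bad.) Logarithms inside $O(\cdot)$ are read as being at least $1$.

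We use two textbook facts.

- **Hoeffding's inequality** [Hoeffding, 1963]. If $\bar X$ is the average of $t$ independent rewards in $[0,1]$ with mean $\mu$, then each of the events $\bar X\ge\mu+\epsilon/2$ and $\bar X\le\mu-\epsilon/2$ has probability at most $e^{-t\epsilon^2/2}$.
- **Jensen's inequality.** If $f$ is concave and $Z$ has finite mean, then $E[f(Z)]\le f(E[Z])$.

### 2.1. Related Work

The only earlier proof of the theorem that we know is that of Goschin et al. [2012]. It is written for Bernoulli arms, with a remark that it extends to bounded rewards. It rescales the rewards and, under two extra assumptions, applies a ballot theorem of Takács [1967]. It then removes those assumptions with a theorem of Kallenberg [1999] on stationary sequences and a stochastic dominance argument. Finally, it bounds $E[N\log N]$, where $N$ is the number of arms drawn, using Cauchy–Schwarz, a second moment bound and a case distinction. Our proof needs none of these steps.

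The survival bound itself is a known fact of probability. For example, it follows from the exchangeable Markov inequality [Ramdas and Manole, 2023, Theorem 1.1], which is proved with reverse martingales and optional stopping. The closest argument to ours is the proof of the maximal ergodic theorem by Garsia [1965]. The idea of comparing the extreme partial sum with its shifted copy is his, and inequality (1) below is a rearrangement of that comparison whose expectation gives the survival bound directly. Fitzsimmons [2021] applies the same idea to the minimum of a random walk and obtains a stronger form of the bound by telescoping and passing to a limit. Comparing two windows of equal length avoids both operations. Our contribution is the resulting analysis of **IGR**, in which nothing about random walks is left to a citation.

Related rules for finding a biased coin were studied by Malloy et al. [2013] and Chandrasekaran and Karp [2014]. Bayati et al. [2020] meet the survival question when bounding the regret of greedy algorithms, and treat it with Lundberg's inequality.

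## 3. Iterative Greedy Rejection (IGR)

The algorithm uses a threshold and a sequence of test lengths,

$$\theta=r_0-\frac{\epsilon}{2},\qquad n_i=\left\lceil\frac{4}{\epsilon^2}\ln\frac{2i^2}{\epsilon\delta}\right\rceil .$$

The original description leaves the rounding implicit. The proof of Theorem 1 also applies if $n_i$ is rounded down.

> **Algorithm 1: IGR** $(\epsilon,\delta,r_0)$ [Goschin et al., 2012]
>
> For $i=1,2,\ldots$, run the following test.
> 1. Draw a new arm from $D$ and pull it up to $n_i$ times.
> 2. If after any pull its average reward is below $\theta$, reject it at once and begin the next test.
> 3. If it passes all $n_i$ checks, accept it, return it and stop.

**Theorem 1** (Goschin et al. [2012], Theorem 5, with explicit constants) *For every $\mathrm{IB}(D)$ problem, **IGR** is $(\epsilon,\delta,r_0)$-correct and*

$$E[T]\le\frac{2}{\rho\epsilon}\left(1+\frac{4}{\epsilon^2}\ln\frac{8}{\epsilon^3\rho^2\delta}\right)=O\!\left(\frac{1}{\rho\epsilon^3}\log\frac{1}{\epsilon\rho\delta}\right).$$

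The proof is in Appendix A. The sliding minimum shows that a good arm is accepted with probability at least $\epsilon/2$, whatever the length of its test. Each test therefore ends the search with probability at least $\rho\epsilon/2$, and it remains only to add up the test lengths.

## 4. Sample Complexity Lower Bound

The proof of Theorem 1 charges every arm for a full test, even if the arm is rejected early. For general rewards, this costs at most a logarithmic factor in the worst case.

**Theorem 2** *Let $\epsilon\le1/4$, $\rho\le1/2$ and $r_0=(1+\epsilon)/2$. There is an $\mathrm{IB}(D)$ problem, with good arms of probability $\rho$, on which **IGR** has $E[T]\ge\frac{1}{16\rho\epsilon^3}$ for every $\delta$.*

The example, given in Appendix B, mixes good arms that usually fail their first check with other arms that take a long time to fail.

## 5. Bernoulli Arms

Goschin et al. [2012] observed better performance in experiments with Bernoulli arms and asked whether their bound could be improved. For such arms it can.

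**Theorem 3** *If every arm is Bernoulli, then **IGR** satisfies*

$$E[T]\le\frac{3}{\rho}\left(1+\frac{4}{\epsilon^2}\ln\frac{8}{\epsilon^3\rho^2\delta}\right)=O\!\left(\frac{1}{\rho\epsilon^2}\log\frac{1}{\epsilon\rho\delta}\right).$$

This matches their worst-case bound for Iterative Hoeffding Rejection. We do not address the gap-dependent refinement that they also suggest. The proof, in Appendix C, uses the fact that raising the mean of a Bernoulli arm can only lengthen its test.

## 6. Conclusion

The guarantee for greedy rejection follows from one comparison between a minimum and its shift, together with Hoeffding's and Jensen's inequalities. The comparison treats all bounded rewards at once. The resulting bound is tight up to a logarithm in general, and improves by a factor of order $1/\epsilon$ for Bernoulli arms.

## Appendix A. Proof of Theorem 1

**Proof**

**Sample Complexity.** Fix an arm of mean $\mu$ and a test length $n$. Take $n+1$ independent rewards $X_1,\ldots,X_{n+1}$ from the arm, the last being used only in the analysis. Put $S_j=\sum_{k=1}^j(X_k-\theta)$, so that $S_0=0$. The arm is accepted exactly on the event $A=\{S_1,\ldots,S_n\ge0\}$. We claim that

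$$\min(S_1,\ldots,S_{n+1})-\min(S_0,\ldots,S_n)\le\mathbf 1_A. \tag{1}$$

If $A$ occurs, the second minimum is $0$ and the first is at most $S_1\le1$. Otherwise the second minimum is negative, so it is one of $S_1,\ldots,S_n$, and the first minimum is no larger. This proves (1).

The first minimum equals $S_1+\min(0,S_2-S_1,\ldots,S_{n+1}-S_1)$. Since the rewards are i.i.d., the last term has the same distribution as the second minimum. Taking expectations in (1) therefore gives

$$P(A)\ge E[S_1]=\mu-\theta. \tag{2}$$

For a good arm, this is at least $\epsilon/2$. Hence each test ends in acceptance with probability at least $q=\rho\epsilon/2$, independently of earlier tests, and test $i$ is reached with probability at most $(1-q)^{i-1}$.

Test $i$ uses at most $n_i\le f(i)$ pulls, where $f(x)=1+\frac{4}{\epsilon^2}\ln\frac{2x^2}{\epsilon\delta}$ is concave for $x>0$. The weights $q(1-q)^{i-1}$ form a probability distribution with mean $1/q$, so Jensen's inequality gives

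$$E[T]\le\sum_{i\ge1}(1-q)^{i-1}f(i)\le\frac1q\,f\!\left(\frac1q\right).$$

This is the stated bound. In particular, the algorithm stops almost surely.

**Correctness.** A bad arm has mean below $\theta-\epsilon/2$, and it passes test $i$ only if its $n_i$ rewards average at least $\theta$. By Hoeffding's inequality, this has probability at most $e^{-n_i\epsilon^2/2}\le\delta/(2i^2)$. So a bad arm is returned with probability at most $\sum_{i\ge1}\delta/(2i^2)<\delta$. ■

## Appendix B. Proof of Theorem 2

**Proof** Here $\theta=1/2$. Let $D$ be supported on two arms.

The first has probability $\rho$. It pays $1$ with probability $2\epsilon$, and $(1-\epsilon)/2$ otherwise. Its mean is $r_0+\epsilon^2$, so it is good. It is rejected unless its first reward is $1$, so it is accepted with probability at most $2\epsilon$.

The second has probability $1-\rho\ge1/2$. It pays $0$ with probability $\gamma=\epsilon^2/4$, and $1/2$ otherwise. It is not good, and it is rejected exactly when it first pays $0$. In test $i$, it is accepted with probability

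$$(1-\gamma)^{n_i}\le e^{-\gamma n_i}\le\frac{\epsilon\delta}{2i^2}\le\frac12,$$

and its expected number of pulls is $(1-(1-\gamma)^{n_i})/\gamma\ge2/\epsilon^2$.

Thus each test, given that it is reached, uses at least $1/\epsilon^2$ pulls in expectation. By a union bound, the algorithm stops before test $i$ with probability at most $2\rho\epsilon(i-1)+\epsilon\delta$. This is at most $1/2$ whenever $i-1\le1/(8\rho\epsilon)$, which holds for at least $1/(8\rho\epsilon)$ values of $i$. Therefore

$$E[T]\ge\frac{1}{8\rho\epsilon}\cdot\frac12\cdot\frac{1}{\epsilon^2}=\frac{1}{16\rho\epsilon^3}.$$

■

## Appendix C. Proof of Theorem 3

**Proof** Fix $i$ and write $n=n_i$. When test $i$ is run on a Bernoulli arm of mean $\mu$, let $t(\mu)$ be its expected number of pulls and $p(\mu)$ its acceptance probability.

**Good Arms.** We first show that

$$t(\mu)\le3n\,p(\mu)\qquad\text{for }\mu\ge r_0. \tag{3}$$

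Take one infinite stream of rewards from the arm. Run the length-$n$ test on it repeatedly, restarting at the next unused reward after each rejection, until some run accepts. (This is the classical device of cutting a random walk at its descending ladder times.) By (2), $p(\mu)>0$. Run $k$ is reached with probability $(1-p(\mu))^{k-1}$ and uses fresh rewards, so the expected total number of pulls is $t(\mu)/p(\mu)$.

This total also equals $n+G$, where $G$ counts the pulls in rejected runs. Every rejected run averages less than $\theta$. So if $G=s\ge1$, the first $s$ rewards of the stream average less than $\theta\le\mu-\epsilon/2$. Hoeffding's inequality gives $P(G=s)\le e^{-cs}$ with $c=\epsilon^2/2$. Hence

$$E[G]\le n+\sum_{k\ge1}k\,e^{-c(n+k)}=n+\frac{e^{-cn}}{(2\sinh(c/2))^2}\le n+\frac{e^{-cn}}{c^2}\le n+\frac1{\epsilon^2}\le2n,$$

where the last two steps use $e^{-cn}\le\epsilon^2/4$ and $n\ge1/\epsilon^2$. Thus $t(\mu)/p(\mu)=n+E[G]\le3n$, which is (3).

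**Sample Complexity.** Generate Bernoulli rewards as $\mathbf 1\{U_k\le\mu\}$, with the $U_k$ independent and uniform on $[0,1]$. Raising $\mu$ lowers no running average, so $t(\mu)$ is nondecreasing in $\mu$. Now let $\mu$ be the mean of an arm drawn from $D$, and put $t_i=E[t(\mu)]$ and $p_i=E[p(\mu)]$. Monotonicity and (3) give

$$t_i\le E[t(\mu)\mid\mu\ge r_0]\le3n_i\,E[p(\mu)\mid\mu\ge r_0]\le\frac{3n_i\,p_i}{\rho}.$$

Let $N$ be the number of tests that **IGR** runs, and take $f$ and $q$ from Appendix A. We have $P(N\ge i)\,p_i=P(N=i)$ and $E[N]\le\sum_{i\ge1}(1-q)^{i-1}=1/q$. Since $f$ is concave and increasing,

$$E[T]=\sum_{i\ge1}P(N\ge i)\,t_i\le\frac3\rho\sum_{i\ge1}P(N=i)\,n_i\le\frac3\rho\,E[f(N)]\le\frac3\rho\,f\!\left(\frac1q\right).$$

This is the stated bound. ■
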